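# A NOTE ON THE DUALITY GAPS CONSISTENT WITH LOCAL DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ and $S$ be finite-dimensional closed convex cones with interior points, and let $f$ be locally Lipschitz and convex-concave on $T\times S$. Craven asserted that, under a hypothesis on $f$ near a minimum of

$$\text{MIN } f(x,y)-p^Ty\quad\text{subject to}\quad (x,y)\in T\times S,\quad -p\in S^*\cap\partial_y(-f)(x,y),$$

the symmetric dual problem reaches the same value. This fails, even for scalar $x$ and $y$, and the limit of all such hypotheses is found here. When $f$ is given on a bounded open subset of $T\times S$, the pairs of unequal finite minimax values of its convex-concave extensions are determined: either there are none, or they are exactly the pairs between two explicit bounds. The germ of $f$ at a global minimum forces strong duality, for all functions with that germ and that global minimum, if and only if the minimum is a saddle point or a local Slater condition holds. If $f$ is $C^k$, with $2\le k\le\infty$, the same pairs occur for $C^k$ functions agreeing with $f$ on any given product of compact convex sets in the open set. The criterion remains exact in the $C^k$ class at minima interior to $T\times S$.

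## 1. Introduction

Fix closed convex cones $T\subset\mathbf R^n$ and $S\subset\mathbf R^m$ with nonempty interiors, and let $T^*$, $S^*$ be their dual cones. A *kernel* is a locally Lipschitz function $f:\mathbf R^n\times\mathbf R^m\to\mathbf R$ whose restriction to $T\times S$ is convex in $x$ and concave in $y$. It defines the problems

(NPS): Minimize $f(x,y)-p^Ty$ subject to $(x,y)\in T\times S$, $-p\in S^*\cap\partial_y(-f)(x,y)$;

(NDS): Maximize $f(x,y)-q^Tx$ subject to $(x,y)\in T\times S$, $q\in T^*\cap\partial_xf(x,y)$.

The subdifferentials are those of the convex functions $-f(x,\cdot)$ on $S$ and $f(\cdot,y)$ on $T$. For $C^1$ kernels these problems are equivalent to the symmetric pair of Dantzig, Eisenberg and Cottle [5], in the cone form of Bazaraa and Goode [2]. Put

$$\Phi_f(x)=\sup_{y\in S}f(x,y)\quad(x\in T),\qquad \Psi_f(y)=\inf_{x\in T}f(x,y)\quad(y\in S).$$

If $(x,y,p)$ is feasible for (NPS) and $w\in S$, then $f(x,w)\le f(x,y)+p^T(w-y)\le f(x,y)-p^Ty$. This and the symmetric inequality give weak duality in the form

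$$\sup(\mathrm{NDS})\le\sup\Psi_f\le\inf\Phi_f\le\inf(\mathrm{NPS}).\tag{1}$$

The two middle terms are the *minimax values*. When (NPS) has a minimum, (NDS) is called a *strong dual* if it attains the same value at some point.

The classical strong duality theorem assumes a nonsingular Hessian. Craven [4, Theorem 1] replaced this, at a minimum $z^*=(x^*,y^*)$, by the hypothesis that, for small $\eta>0$,

$$\partial_yf(z^*)\cap\operatorname{int}\operatorname{co}\{f_y(z):\|z-z^*\|\le\eta,\ z\in D\}\ne\emptyset,\tag{Q}$$

where $D$ is the set on which $f$ is differentiable. But (Q) is not sufficient, as a small change in a well-known example of Duffin shows. Take $T=\mathbf R^3_+$, $S=\mathbf R_+$ and

$$f(x,y)=(x_2-1)^2+y\left(\sqrt{x_1^2+x_2^2}-x_1+x_3\right).\tag{2}$$

Feasibility for (NPS) forces $x_2=x_3=0$, so its minimum is $1$. This is attained at $x^*=(1,0,0)$, $y^*=1$, and (Q) holds there because of the term $x_3$. However, $\Psi_f\equiv0$, and (NDS) attains its maximum $0$ at $x=(0,1,0)$, $y=0$. In [4] the constraint $y\in S$ is omitted from (NPS), and $x\in T$ from (NDS). The omission changes neither value in this example.

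It is natural to ask what any hypothesis of this local kind can achieve. Theorem 1 finds all the finite gaps that are consistent with the values of $f$ on a bounded open set. Theorem 2 finds the weakest hypothesis, on the germ of $f$ at a global minimum, that ensures strong duality. Theorem 3 shows that, in the interior of the cones, the same gaps occur with no loss of $C^k$ smoothness for $k\ge2$.

The closest earlier results concern the whole of the data. Rockafellar [9, §37] gives recession conditions for equal minimax values, and Bonenti and Martínez-Legaz [3] characterize equality by refined recession directions. Tseng [10] excludes gaps under structural assumptions such as separability. Ernst and Volle [6] characterize the objective functions that admit no gap for any constraints, and the feasible sets that admit none for any objective. Pataki [8] constructs families of semidefinite programs with gaps. I know of no earlier result that finds the possible gaps when an arbitrary kernel is fixed on a bounded set, or that realizes them smoothly. The compatibility inequalities used below are the interpolation conditions for convex-concave functions; see Krivchenko, Gasnikov and Kovalev [7].

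Two standard minimax theorems will be used.

**(M1)** [9, Corollary 37.3.2]. If $E$ is compact, convex and finite-dimensional, and $K$ is continuous and convex-concave on $E\times S$, then $\min_E\sup_SK=\sup_S\min_EK$. The symmetric statement holds for $T$.

**(M2)** [9, Theorems 37.3 and 37.6]. For a kernel $g$, consider the two conditions:

- there is no nonzero $u\in T$ along which $g(\cdot,y)$ is nonincreasing on $T$ for all $y\in S$;
- there is no nonzero $v\in S$ along which $g(x,\cdot)$ is nondecreasing on $S$ for all $x\in T$.

Either condition makes the minimax values equal. Together they give a saddle point.

Throughout, $z=(x,y)$, and co denotes convex hull. Derivatives are row vectors, and $a'$ is the derivative of $a$. A number is identified with a constant function.

## 2. Duality gaps for nonsmooth problems

Let $W\subset T\times S$ be nonempty, bounded and open in $\mathbf R^{n+m}$. By Rademacher's theorem, $W\cap D$ is dense in $W$. At $z\in W\cap D$, the *upper* and *lower tangents* of $f$ are the affine functions

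$$a^z(w)=f(z)+f_y(z)(w-y),\qquad b^z(\xi)=f(z)+f_x(z)(\xi-x).$$

Define

$$\alpha(W)=\sup_{w\in S}\ \inf_{z\in W\cap D}a^z(w),\qquad \beta(W)=\inf_{\xi\in T}\ \sup_{z\in W\cap D}b^z(\xi).$$

Let $A_0$ and $B_0$ be the closed convex hulls of the pairs $(x,a^z)$ and of the pairs $(y,b^z)$. Both sets are compact.

If a kernel $g$ equals $f$ on $W$, then $g(x,\cdot)\le a$ on $S$ for every $(x,a)\in A_0$. Indeed, the pairs with this property form a closed convex set containing the generators. Likewise $g(\cdot,y)\ge b$ on $T$ for $(y,b)\in B_0$. Hence, by (M1),

$$\beta(W)\le\sup\Psi_g\le\inf\Phi_g\le\alpha(W).\tag{3}$$

Call $(x,a)$ and $(y,b)$ *compatible* if $b(x)\le a(y)$. Compatibility of two sets of pairs passes to their convex hulls. Taking $g=f$ above shows that $A_0$ and $B_0$ are compatible.

**THEOREM 1.** *Let $f$ be a kernel, let $W$ be as above, and let $\delta<\pi$ be real numbers. There is a kernel $g$ with*

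$$g=f\text{ on }W,\qquad \sup\Psi_g=\delta,\qquad \inf\Phi_g=\pi$$

*if and only if*

(i) *$\beta(W)\le\delta$ and $\pi\le\alpha(W)$, and*

(ii) *there are unit vectors $u\in T$ and $v\in S$ with $f_xu\le0\le f_yv$ on $W\cap D$.*

*In that case $g$ may be chosen convex-concave and Lipschitz on all of $\mathbf R^n\times\mathbf R^m$. It may also be arranged that, for $g$, (NPS) attains the minimum $\pi$ if $\pi<\alpha(W)$, and (NDS) attains the maximum $\delta$ if $\delta>\beta(W)$.*

**PROOF.** Necessity follows from (3) and (M2). Assume (i) and (ii). The sets $A_0$, $B_0$ will be enlarged to compatible compact convex sets $A$, $B$, one pair at a time. To *adjoin* a pair means to add it and take the convex hull.

Since $\beta(W)<\pi$, some $x_0\in T$ has $b(x_0)<\pi$ for all $(y,b)\in B_0$. Similarly, some $y_0\in S$ has $a(y_0)>\delta$ for all $(x,a)\in A_0$. Adjoin $(x_0,\pi)$ to $A_0$ and $(y_0,\delta)$ to $B_0$. The resulting sets $A_1$, $B_1$ are compatible. Their members satisfy

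$$a'v\ge0,\quad \sup_Sa\ge\pi;\qquad b'u\le0,\quad\inf_Tb\le\delta.\tag{4}$$

Every pair adjoined from now on will have $a'v>0$ or $b'u<0$, respectively. Thus any member of $A$ outside $A_1$ has $a'v>0$, and so $\sup_Sa=\infty$. The same reasoning applies to $B$. Hence (4) persists. Below, $\kappa$ denotes a sufficiently small number in $(0,1]$, chosen afresh each time.

If $\pi<\alpha(W)$, choose $y_1\in S$ with $a(y_1)>\pi$ for all $(x,a)\in A_0$, and put

$$b_*(\xi)=\pi-\kappa u^T(\xi-x_0).$$

Then $(y_1,b_*)$ is compatible with $A_0$ and with $(x_0,\pi)$. Adjoin it to $B$.

If $\delta>\beta(W)$, choose $x_1\in T$ with $b(x_1)<\delta$ for all $(y,b)\in B_0$. Adding a large multiple of $u$ to $x_1$ preserves this, and also gives $b_*(x_1)<\delta$ if $b_*$ has been used. Put

$$a_*(w)=\delta+\kappa v^T(w-y_0).$$

Then $(x_1,a_*)$ is compatible with $B_0$, with $(y_0,\delta)$, and with $(y_1,b_*)$ if present. Adjoin it to $A$.

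Now do the following for $i=1,2,\dots$. By (4) and (M1), some $\bar y_i\in S$ has $a(\bar y_i)\ge\pi-1/i$ for all $(x,a)$ in the current $A$. Put

$$b_i(\xi)=\pi-2/i-\kappa u^T\xi,$$

where $|\kappa u^T\xi|\le1/i$ whenever $\|\xi\|\le i$ or $\xi$ is the first component of a member of $A$. Then $(\bar y_i,b_i)$ is compatible with $A$; adjoin it to $B$. Next, using the enlarged $B$, adjoin symmetrically to $A$ a pair $(\bar x_i,a_i)$, with $\bar x_i\in T$ and $a_i(w)=\delta+2/i+\kappa v^Tw$.

Let $A_\infty$, $B_\infty$ be the unions of the sets so obtained. They are convex and compatible, and all their gradients have norm at most some $L$. Define

$$g(x,y)=\inf\{a(y)+L\|x-\xi\|:(\xi,a)\in A_\infty\}.\tag{5}$$

For $(y,b)\in B_\infty$, each term of the infimum is at least $b(\xi)+L\|x-\xi\|\ge b(x)$. Thus

$$g(x,\cdot)\le a\ \text{ for }(x,a)\in A_\infty,\qquad g(\cdot,y)\ge b\ \text{ for }(y,b)\in B_\infty.\tag{6}$$

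It follows that $g$ is finite and $L$-Lipschitz in each variable. It is concave in $y$, and it is convex in $x$ because $A_\infty$ is convex. By (6), $g=f$ on $W\cap D$, and hence on $W$.

For $\|x\|\le i$, (6) gives $g(x,\bar y_i)\ge\pi-3/i$. So $\Phi_g\ge\pi$. Since also $g(x_0,\cdot)\le\pi$, it follows that $\inf\Phi_g=\pi$. Symmetrically, $\sup\Psi_g=\delta$.

If $b_*$ was used, then $g(x_0,y_1)=\pi$. So $y_1$ maximizes $g(x_0,\cdot)$ over $\mathbf R^m$, and $(x_0,y_1,0)$ is feasible for (NPS) with value $\pi$. It is optimal by (1). If $a_*$ was used, then in the same way $(x_1,y_0,0)$ solves (NDS) with value $\delta$. ∎

Suppose now that $(x^*,y^*,p^*)$ is a global minimum of (NPS) for $f$, with value $\mu$. A *variant* of $f$ is a kernel which equals $f$ near $z^*$ in $\mathbf R^{n+m}$, and for which $(x^*,y^*,p^*)$ is still a global minimum. No hypothesis on the germ of $f$ at $z^*$ can distinguish $f$ from its variants.

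Let $W_\eta$ be the set of interior points of $T\times S$ at distance less than $\eta$ from $z^*$. Consider the conditions

$$f(x,y^*)\ge\mu\quad\text{for all }x\in T;\tag{Q0}$$

$$0\in\operatorname{int}\big(S^*+\operatorname{co}\{f_y(z)^T:z\in W_\eta\cap D\}\big)\quad\text{for all }\eta>0;\tag{Q1}$$

$$0\in\operatorname{int}\big(T^*-\operatorname{co}\{f_x(z)^T:z\in W_\eta\cap D\}\big)\quad\text{for all }\eta>0.\tag{Q2}$$

Condition (Q0) says that $z^*$ is a saddle point; by convexity, this depends only on the germ. The other two are local Slater conditions. By separation, (Q1) fails exactly when some unit $v\in S$ has $f_yv\ge0$ on some $W_\eta\cap D$. Similarly, (Q2) fails exactly when some unit $u\in T$ has $f_xu\le0$ on some $W_\eta\cap D$.

**THEOREM 2.** *Let $(x^*,y^*,p^*)$ be a global minimum of (NPS) for the kernel $f$, with value $\mu$.*

(a) *If (Q0) or (Q1) holds, then (NDS) is a strong dual for every variant of $f$.*

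(b) *If both fail, then some variant has $\sup(\mathrm{NDS})<\mu$.*

(c) *Suppose that (Q0), (Q1) and (Q2) all fail, and that $\inf\Phi_f=\mu$. Then, whenever $\Psi_f(y^*)<\delta<\mu$, some variant $g$ has $\inf\Phi_g=\mu$ and $\sup\Psi_g=\delta$, and its problem (NDS) attains the maximum $\delta$.*

Part (a) is in substance the classical Slater theorem. The converses are the new part. By (M2), the failure of (Q2) is necessary in (c).

**PROOF.** (a) Let $g$ be a variant. Under (Q0), $g(z^*)=\mu$, and $x^*$ minimizes $g(\cdot,y^*)$ on $T$ locally, hence globally. So $(x^*,y^*,0)$ solves (NDS) with value $\mu$.

Under (Q1), the kernel $g(x,y)+\|x-x^*\|^2$ satisfies both conditions of (M2), so it has a saddle point $(\bar x,\bar y)$. Then $(\bar x,\bar y,0)$ is feasible for the problem (NPS) of $g$, and therefore

$$\mu+\|\bar x-x^*\|^2\le g(\bar x,\bar y)+\|\bar x-x^*\|^2\le g(x^*,\bar y)\le\mu.$$

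Hence $\bar x=x^*$ and $g(x^*,\bar y)=\mu$. The quadratic term has zero gradient at $x^*$, so $x^*$ minimizes $g(\cdot,\bar y)$ on $T$. Thus $(x^*,\bar y,0)$ solves (NDS) with value $\mu$.

For (b) and (c), it is enough to find a suitable kernel $g$ equal to $f$ on some $W_\eta$. Indeed, $(x^*,y^*,p^*)$ is then feasible for $g$ with value $\mu$, by concavity. Let $\chi$ be a smooth function, supported in the open $\eta$-ball about $z^*$ and equal to $1$ near $z^*$. Then $g+\chi(f-g)$ equals $g$ on $T\times S$, and equals $f$ near $z^*$.

If $\inf\Phi_f<\mu$, then $f$ itself proves (b), by (1). So assume $\inf\Phi_f=\mu$. Then $\alpha(W_\eta)\ge\mu$ by (3). Fix $\delta$ with $\Psi_f(y^*)<\delta<\mu$, and fix $x_0\in T$ with $f(x_0,y^*)<\delta$. Since $b^z(x_0)\le f(x_0,y)$, the set $B_0$ formed from $W=W_\eta$ satisfies, for small $\eta$,

$$\max_{(y,b)\in B_0}b(x_0)<\delta.\tag{7}$$

In particular $\beta(W_\eta)<\delta$. Theorem 1 with $\pi=\mu$, together with (1), now proves (c).

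For (b), take $\eta$ also so small that a unit $v\in S$ has $f_yv\ge0$ on $W_\eta\cap D$. Put $\varphi(w)=\delta-\kappa\exp(-v^Tw)$. By (7), the pair $(x_0,\varphi)$ is compatible with $B_0$ for small $\kappa>0$. Define $g$ by (5), with $A_\infty$ replaced by the compact convex set

$$E=\operatorname{co}\big(A_0\cup\{(x_0,\varphi)\}\big),$$

and with $L$ bounding the gradients in $B_0$. As before, $g$ is convex-concave and equals $f$ on $W_\eta$. It is finite everywhere, and hence locally Lipschitz [9, Theorem 35.1]. Since $g(x_0,\cdot)\le\varphi<\delta$, (1) gives $\sup(\mathrm{NDS})\le\delta$.

It remains to show that any $(x,y,p)$ feasible for the problem (NPS) of $g$ has value $c\ge\mu$. The point $y$ maximizes $g(x,w)-p^Tw$ over $w\in S$, with maximum $c$. By (M1), some $(\xi,e)\in E$ satisfies

$$e(w)+L\|x-\xi\|-p^Tw\le c\qquad(w\in S).$$

Equality holds at $w=y$, by the definition of $g$. Write $e=(1-\lambda)a+\lambda\varphi$, with $a$ from $A_0$. Now $a'v\ge0$, $p^Tv\le0$, and $\varphi$ increases strictly along $v$. Comparing $w=y$ with $w=y+v$ therefore shows that $\lambda=0$. So $a\le c$ on $S$, and $c\ge\alpha(W_\eta)\ge\mu$. ∎

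For a scalar example, take $T=S=\mathbf R_+$ and

$$f(x,y)=2(1-x)+y\max(x-1,0)+\min(y-1,0),\tag{8}$$

with $z^*=(1,1)$ and $p^*=0$. Here $\mu=\inf\Phi_f=0$ and $\Psi_f(1)=-\infty$. Near $z^*$ we have $f_x<0\le f_y$, so (Q0), (Q1) and (Q2) all fail. Yet (Q) holds, because $\partial_yf(z^*)=[0,1]$.

Thus, for each $\delta<0$, there is a kernel satisfying (Q) whose two problems attain the values $0$ and $\delta$. Since $z^*$ is interior, the globally convex-concave function of Theorem 1 can be used without alteration. So the same values are attained in the formulation of [4].

## 3. Duality gaps for smooth problems

Formula (5) need not preserve smoothness. Mollifying it would in general change $f$ on $W$, so a different construction is required.

**THEOREM 3.** *Let $2\le k\le\infty$, and let $f$ be a $C^k$ kernel.*

(a) *Let $W,\delta,\pi$ satisfy the hypotheses of Theorem 1, including (i) and (ii). Let $U$, $V$ be nonempty compact convex sets with $U\times V\subset W$. Then there is a $C^k$ convex-concave function $g$ on $\mathbf R^n\times\mathbf R^m$ with*

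$$g=f\text{ on }U\times V,\qquad\sup\Psi_g=\delta,\qquad\inf\Phi_g=\pi.$$

(b) *If $z^*$ is interior to $T\times S$, then the variants in Theorem 2(b) and (c) may be taken of class $C^k$, except that attainment in (NDS) is no longer asserted.*

Let $\mathcal A$ consist of all affine functions $a$ with $a'v>0$, together with all functions

$$a+c,\qquad a\in\operatorname{co}\big(\{a^z:z\in W\}\cup\{\pi\}\big),\quad c\ge0.$$

Similarly, let $\mathcal B$ consist of all affine $b$ with $b'u<0$, together with all functions

$$b-c,\qquad b\in\operatorname{co}\big(\{b^z:z\in W\}\cup\{\delta\}\big),\quad c\ge0.$$

Under (i) and (ii), these sets are convex and their members satisfy (4). Call a $C^k$ convex-concave function on $\mathbf R^n\times\mathbf R^m$ *admissible* if all its upper tangents lie in $\mathcal A$ and all its lower tangents lie in $\mathcal B$.

For $\varepsilon>0$, fix a $C^\infty$ convex function $\omega_\varepsilon$ on $\mathbf R$ with

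$$\omega_\varepsilon=0\text{ on }(-\infty,0],\qquad0<\omega_\varepsilon'<1\text{ on }(0,\infty),\qquad\omega_\varepsilon(s)>s-\varepsilon\text{ for all }s.$$

Two lemmas are needed. The first, proved in the Appendix, supplies a starting function.

**LEMMA 1.** *Let $f$ be a $C^k$ kernel, $k\ge2$, and let $U\times V\subset W$ be as above. Let $\delta,\pi$ be real, and let $f_xu\le0\le f_yv$ on $W$, where $v\ne0$ but $u=0$ is allowed. Then there is a $C^k$ convex-concave function $h$ on $\mathbf R^n\times\mathbf R^m$, equal to $f$ on $U\times V$, whose upper tangents lie in $\mathcal A$. If $u\ne0$, its lower tangents lie in $\mathcal B$. Moreover, if $x\in U$ and $f(x,y)\le\delta$ whenever $(x,y)\in W$, then $h(x,\cdot)\le\delta$.*

The second is a smooth way of adjoining a pair $(\bar y,b)$. It amounts to taking a smoothed maximum, as in Azagra [1], after a partial Legendre transformation.

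**LEMMA 2.** *Let $h$ be $C^k$, $k\ge2$, and convex-concave on $\mathbf R^n\times\mathbf R^m$, with tangents $a^z$, $b^z$. Let $\bar y\in\mathbf R^m$, let $b$ be affine on $\mathbf R^n$, and let $\varepsilon>0$. Then there is a $C^k$ convex-concave function $\tilde h$ such that:*

1. *$\tilde h\ge h$ and $\tilde h(\cdot,\bar y)\ge b-\varepsilon$.*
2. *$\tilde h(z)=h(z)$ whenever $a^z(\bar y)\ge b(x)$.*
3. *$\tilde h(x,y)\le\max\{\sup_wh(x,w),\,b(x)\}$.*
4. *Each upper tangent of $\tilde h$ is an upper tangent of $h$ plus a nonnegative constant. Each lower tangent of $\tilde h$ is a convex combination of $b$ and a lower tangent of $h$, minus a nonnegative constant.*

**PROOF.** Write $\omega=\omega_\varepsilon$, and let $\omega^*$ be its convex conjugate. Then $0\le\omega^*\le\varepsilon$ on $[0,1)$, and $\omega^*(0)=0$. With $w=\bar y+(y-\bar y)/(1-\lambda)$, define

$$G(x,y,\lambda)=(1-\lambda)h(x,w)+\lambda b(x)-\omega^*(\lambda),\qquad\tilde h=\sup_{0\le\lambda<1}G.$$

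The function $G$ is convex in $x$. It is jointly concave in $(y,\lambda)$, since its first term is the perspective of a concave function. Hence $\tilde h$ is convex-concave.

The derivative in $\lambda$ of the first two terms of $G$ is

$$s(x,y,\lambda)=b(x)-a^{(x,w)}(\bar y).$$

This is a $C^{k-1}$ function for all $\lambda<1$, and it is nonincreasing in $\lambda$. So $\lambda-\omega'(s)$ has $\lambda$-derivative at least $1$. It is nonpositive at $\lambda=0$, and positive near $\lambda=1$ because $\omega'(s)\le\omega'(s(x,y,0))<1$. It therefore has a unique zero $\lambda(x,y)\in[0,1)$, which is $C^{k-1}$ by the implicit function theorem.

At this zero, $s\in\partial\omega^*(\lambda)$, so $\lambda$ maximizes $G$. Substituting $\omega^*(\lambda)=\lambda s-\omega(s)$ and $y-w=-\lambda(w-\bar y)$ gives

$$\tilde h(x,y)=a^{(x,w)}(y)+\omega(s).\tag{9}$$

In particular, $\tilde h$ is finite and $C^1$. With $\lambda$ frozen at its value at a given point, $G$ touches $\tilde h$ from below at that point. Therefore

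$$\tilde h_x=(1-\lambda)h_x(x,w)+\lambda b',\qquad\tilde h_y=h_y(x,w).$$

These derivatives are $C^{k-1}$, so $\tilde h$ is $C^k$. The tangents of $\tilde h$ are

$$a^{(x,w)}+\omega(s)\qquad\text{and}\qquad(1-\lambda)b^{(x,w)}+\lambda b-\omega^*(\lambda),$$

which proves property 4.

Taking $\lambda=0$ in $G$ gives $\tilde h\ge h$. At $y=\bar y$, (9) reads $\tilde h=h+\omega(b-h)\ge b-\varepsilon$. This proves property 1. If $s(x,y,0)\le0$, then $\lambda(x,y)=0$, which proves property 2. Property 3 follows from $\omega^*\ge0$. ∎

**PROOF OF THEOREM 3.** (a) Let $C_R=\{z:\|x\|\le R,\ \|y\|\le R\}$. Suppose that $h$ is admissible, and that $b\in\mathcal B$ satisfies $b(x)<\pi$ for $\|x\|\le R$. The convex hull of the upper tangents of $h$ at points of $C_R$ is a compact subset of $\mathcal A$. By (4) and (M1), some $\bar y\in S$ satisfies $a^z(\bar y)\ge b(x)$ for all $z\in C_R$.

Lemma 2 then gives an admissible function which equals $h$ on $C_R$, and is at least $b-\varepsilon$ when $y=\bar y$. Call this *raising to $b$*. Exchanging the variables and the sign gives *lowering to $a$* at a point $\bar x\in T$. This applies to any $a\in\mathcal A$ with $a(y)>\delta$ for $\|y\|\le R$.

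Start with the admissible function of Lemma 1. At step $i$, take $\varepsilon=1/i$. Take $R_i\ge i$ increasing, with $U\times V\subset C_{R_i}$, and with $R_i$ exceeding the norms of all points $\bar x$, $\bar y$ already used. Perform the following four operations in cyclic order, one at each step, with $0<\kappa\le1/(iR_i)$:

- raise to the constant $\delta$;
- raise to $\pi-2/i-\kappa u^Tx$;
- lower to the constant $\pi$;
- lower to $\delta+2/i+\kappa v^Ty$.

The functions are eventually unchanged on each compact set. Their limit $g$ is therefore $C^k$ and convex-concave, and it equals $f$ on $U\times V$.

After an operation of the second kind at step $i$, the current function is at least $\pi-4/i$ at $(x,\bar y)$ for $\|x\|\le i$. These values are never changed again. Hence $\Phi_g\ge\pi$, and symmetrically $\Psi_g\le\delta$.

After an operation of the third kind at step $i$, the current function satisfies $h(\bar x,\cdot)\le\pi+1/i$ on all of $\mathbf R^m$. Later lowerings preserve this bound. So do later raisings, by property 3, since they have $b(\bar x)<\pi$. Hence $\inf\Phi_g\le\pi$, and symmetrically $\sup\Psi_g\ge\delta$.

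(b) For Theorem 2(c), apply part (a) with $W=W_\eta$ and $\pi=\mu$, taking $U$, $V$ to be small closed balls about $x^*$, $y^*$.

For Theorem 2(b), again assume $\inf\Phi_f=\mu$, since otherwise $f$ itself serves. Choose $\eta$ and a unit $v\in S$ with $f_yv\ge0$ on $W_\eta$. Since (Q0) fails and $f(z^*)\le\mu$, convexity gives points $x_0$ arbitrarily near $x^*$ with $f(x_0,y^*)<\mu$. So there are a number $\delta<\mu$, such a point $x_0$, and a product of open balls $W=U_1\times V_1\subset W_\eta$ centred at $z^*$, with $x_0\in U_1$ and $f(x_0,\cdot)\le\delta$ on $V_1$.

Take smaller concentric closed balls $U\ni x_0$ and $V$, and apply Lemma 1 with $u=0$ and $\pi=\mu$. Then $h(x_0,\cdot)\le\delta$, so $\sup(\mathrm{NDS})\le\delta$ for $h$.

If $(x,y,p)$ is feasible for the problem (NPS) of $h$, then $h_y(x,y)(w-y)\le p^T(w-y)$ for all $w\in S$. Its value is therefore at least $\sup_Sa$, where $a\in\mathcal A$ is the upper tangent at $(x,y)$. Since $\alpha(W)\ge\mu$, this supremum is at least $\mu$. Thus $h$ is a variant of $f$. ∎

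## 4. Discussion

Condition (Q1) differs from (Q) by using only points of $T\times S$, and by requiring the gradients to surround the origin modulo $S^*$. Examples (2) and (8) show why both changes are needed. If $f$ is $C^1$ and $z^*$ is interior, then (Q) implies (Q1). In that case, at a global minimum, (NDS) is a strong dual in the sense used here.

The proof in [4] infers from (Q) that a mollified kernel has a nonsingular Hessian in $y$. For (2), every mollification is affine in $y$. Also, the function $g$ of Theorem 1 is globally Lipschitz, so mollifying over radius $\eta$ changes its minimax values by only $O(\eta)$. Smoothing alone cannot remove its gap.

Theorem 3 applies, for instance, to $f=2(1-x)+y(x-1)^2$ on $\mathbf R_+^2$, whose minimax values are both $0$. Near $(1,1)$ we have $f_x<-1$ and $f_y\ge0$, so $\beta(W_\eta)=-\infty$ for small $\eta$. Thus every positive gap occurs for some $C^\infty$ convex-concave function which equals this polynomial near $(1,1)$ and has the same global minimum.

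The smooth construction does not cover $k=1$ or minima on the boundary of $T\times S$, and it does not give a dual maximum. The Lipschitz constructions of Section 2 apply to all kernels, and at boundary points.

## Appendix

**PROOF OF LEMMA 1.** Choose bounded open convex sets $U_1\supset U$ and $V_1\supset V$ with $U_1\times V_1\subset W$. By separation and compactness of the boundary of $V_1$, there are finitely many affine functions $l_j$, negative on $V$, such that the polytope $P_2=\{y:l_j(y)\le0\text{ for all }j\}$ lies in $V_1$.

After perturbing and rescaling, $l_j'v=\pm1$ for each $j$. Both signs occur, since $P_2$ is bounded. Add further such functions, so that the gradients with $l_j'v=-1$ span $\mathbf R^m$. Put

$$d=N^{-1}\log\sum_{l_j'v=1}e^{Nl_j},\qquad\rho=\sum_{l_j'v=-1}e^{Nl_j},\qquad\Omega_2=\{d<0\}.$$

For some $c>0$ and large $N$, both $d\le-c$ and $\rho\le1/3$ hold on $V$. The function $d$ is convex, and $d(y+tv)=d(y)+t$. The Hessian of $\rho$ is positive definite, $\rho'v<0$, and $\Omega_2\cap\{\rho\le1\}\subset P_2$.

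Let $\chi_0:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define

$$\chi_2=\chi_0(\rho),\qquad\nu_2=\omega_1(\rho-1/3),\qquad J_2(y)=y-\omega_c(d(y)+c)\,v.$$

The function $\nu_2$ is convex and vanishes where $\rho\le1/3$. Elsewhere its Hessian is positive definite and $\nu_2'v<0$. The map $J_2$ is the identity on $V$. It sends $\mathbf R^m$ into $\Omega_2$, because $d-\omega_c(d+c)<0$.

Construct $P_1,\Omega_1,\chi_1,\nu_1,J_1$ in the same way from $U,U_1,u$. If $u=0$, omit the normalization, put all the $l_j$ into $\rho$, and take $\Omega_1=\mathbf R^n$ and $J_1$ the identity.

On $\Omega_1\times\Omega_2$, use the usual device of a cutoff corrected by a large convex term:

$$H(x,y)=\chi_1(x)\chi_2(y)f(x,y)+L\nu_1(x)-L\nu_2(y).$$

The first term vanishes outside $P_1\times P_2$, and its first and second derivatives are bounded. Where $\rho(y)\le1/2$ or $\rho(y)\ge1$, the matrix $H_{yy}$ is negative semidefinite and $H_yv\ge0$. On the remaining part of $\Omega_2$, which lies in the compact set $P_2\cap\{\rho\ge1/2\}$, the matrix $H_{yy}$ is negative definite and $H_yv>0$ once $L$ is large. The same argument applies in $x$. So $H$ is convex-concave, and $H_xu\le0\le H_yv$.

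Enlarge $L$ so that $L\nu_i\ge|\pi|+|\delta|$ wherever $\chi_i<1$. If $H_yv=0$ at $z$, then $\rho(y)\le1/3$. The upper tangent of $H$ there is

$$\chi_1(x)a^z+L\nu_1(x),$$

with the first term omitted when $\chi_1(x)=0$. This lies in $\mathcal A$: if $\chi_1(x)<1$, it is a convex combination of $a^z$ and a constant at least $\pi$. Thus all upper tangents of $H$ lie in $\mathcal A$. If $u\ne0$, all lower tangents lie in $\mathcal B$, symmetrically.

Finally put $h(x,y)=H(J_1(x),J_2(y))$. This is $C^k$ on the whole space, and it equals $f$ on $U\times V$.

The value of $J_2$ at a convex combination of points is the corresponding combination of its values, plus a nonnegative multiple of $v$. Since $\Omega_2$ is convex, and $H$ is concave in $y$ and nondecreasing along $v$, it follows that $h$ is concave in $y$. Similarly it is convex in $x$.

By the chain rule,

$$h_y=H_y-(H_yv)\,\omega_c'(d+c)\,d',\qquad h_yv=\big(1-\omega_c'(d+c)\big)H_yv\ge0.$$

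If $h_yv=0$, then $H_yv=0$, and the upper tangent of $h$ at $(x,y)$ equals that of $H$ at $(J_1(x),J_2(y))$. So all upper tangents of $h$ lie in $\mathcal A$. The lower tangents are treated in the same way when $u\ne0$.

For $x\in U$, we have $H(x,y)=\chi_2(y)f(x,y)-L\nu_2(y)$. This is at most $\chi_2(y)f(x,y)+(1-\chi_2(y))\delta$, by the choice of $L$. The last assertion of the lemma follows. ∎
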